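# Sharp Convergence Conditions for a Viscosity Scheme with $W$-Mappings of Strict Pseudocontractions and Cocoercive Quasivariational Inclusions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tianchai's viscosity scheme approximates a common solution of two infinite families of fixed-point problems and finitely many cocoercive inclusions. His hypotheses make every building block nonexpansive and force the relaxation operator to be scalar. We remove both restrictions. For a scalar relaxation operator, constant mixing parameters, standard viscosity steps and dimension at least two, we prove that one explicit continued-fraction inequality is necessary and sufficient for strong convergence on all solvable problems. The case of equality is included. We also show, in dimension at least two, that the $W$-mapping with constant weight $\mu$ recovers the nonempty common fixed-point set of every sequence of $k$-strict pseudocontractions exactly when $\sqrt\mu\le(1-k)/(1+k)$. For a nonscalar relaxation operator with coefficients of bounded variation, we prove strong convergence under an additional angle condition. The limit then solves a different variational inequality.

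## 1. Introduction

In what follows, $H$ is a real Hilbert space, $F(T)$ is the fixed-point set of a mapping $T$, and $t_+=\max\{t,0\}$. Given $C:H\to H$ and a maximal monotone mapping $M:H\to2^H$, the *quasivariational inclusion problem* asks for $x\in H$ with
$$0\in Cx+Mx. \tag{1.1}$$
We write $\mathrm{VI}(H,C,M)$ for its solution set and $J_{M,\lambda}=(I+\lambda M)^{-1}$ for the resolvent. A mapping $T:H\to H$ is called

(i) *$\xi$-cocoercive*, where $\xi>0$, if $\langle Tx-Ty,x-y\rangle\ge\xi\|Tx-Ty\|^2$ for all $x,y$;

(ii) *$k$-strictly pseudocontractive*, where $0\le k<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$ for all $x,y$;

(iii) *$\theta$-conically averaged*, or briefly *$\theta$-conic*, where $\theta>0$, if $I-T$ is $1/(2\theta)$-cocoercive.

Thus nonexpansive means $1$-conic, and $k$-strictly pseudocontractive means $1/(1-k)$-conic.

The *$W$-mappings* generated by mappings $R_1,R_2,\dots$ and weights $\mu_1,\mu_2,\dots$ are defined by
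$$U_{n,n+1}=I,\qquad U_{n,j}=\mu_jR_jU_{n,j+1}+(1-\mu_j)I\quad(j=n,\dots,1),\qquad W_n=U_{n,1}. \tag{1.2}$$
Shimoji and Takahashi [1] showed that $W_n$ converges pointwise to a mapping with fixed-point set $\bigcap_jF(R_j)$, provided that this set is nonempty, each $R_j$ is nonexpansive and $0<\mu_j\le\mu<1$.

Moudafi [2] introduced viscosity approximation, and Marino and Xu [3] combined it with a strongly positive operator. Zhang et al. [4] treated (1.1) jointly with a fixed-point problem. Following this line, Tianchai [5] considered $k_1$-strict pseudocontractions $S_n$, $k_2$-strict pseudocontractions $T_n$, $\xi_i$-cocoercive mappings $C_i$ and maximal monotone mappings $M_i$ with
$$\Omega:=\bigcap_{n=1}^\infty\bigl(F(S_n)\cap F(T_n)\bigr)\cap\bigcap_{i=1}^N\mathrm{VI}(H,C_i,M_i)\ne\emptyset. \tag{1.3}$$
He formed $W_n$ from
$$R_n=\alpha I+(1-\alpha)\bigl(\alpha S_n+(1-\alpha)T_n\bigr) \tag{1.4}$$
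and studied the scheme
$$\begin{aligned}
y_n&=\gamma_nW_nx_n+(1-\gamma_n)\sum_{i=1}^N\rho_iJ_{M_i,\lambda_i}(x_n-\lambda_iC_ix_n),\\
x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nBx_n+\bigl((1-\epsilon_n)I-\beta_nB-\alpha_nA\bigr)y_n.
\end{aligned}\tag{1.5}$$

Our *standing assumptions* on (1.5) consist of the assumptions on $S_n,T_n,C_i,M_i$ above, including (1.3), and the following:

- $f$ is a contraction with coefficient $\delta\in(0,1)$;
- $A$ is bounded and linear, and $B$ is self-adjoint with $0\le B\le I$;
- $\alpha,\mu_j,\alpha_n,\gamma_n\in(0,1)$ and $\beta_n,\epsilon_n\in[0,1)$;
- $\gamma,\lambda_i,\rho_i>0$ and $\sum_i\rho_i=1$.

**Theorem T** (see [5, Theorem 3.2]). *Let $A,B$ be self-adjoint, with $\bar\delta I\le A\le I$, $\gamma\delta<\bar\delta$, $B\ge\bar\beta I$ and $\|B\|=\bar\beta>0$. Suppose that*
$$\alpha\ge\max\{k_1,k_2\},\qquad\lambda_i\le2\xi_i,\qquad\sup_j\mu_j<1. \tag{1.6}$$
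*Suppose also that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\epsilon_n\le\alpha_n$, $\epsilon_n/\alpha_n\to0$, $0<\lim\gamma_n<1$, $\limsup\beta_n<1$, and that these four sequences have bounded variation. Then $\{x_n\}$ and $\{y_n\}$ converge strongly to the point $w\in\Omega$ satisfying*
$$\langle(A-\gamma f)w,y-w\rangle\ge0,\quad\forall y\in\Omega. \tag{1.7}$$

The assumptions on $B$ in Theorem T give $\bar\beta I\le B\le\bar\beta I$. Hence $B$ is *scalar*, that is, a multiple of $I$.

It is well understood that variation conditions can be avoided for averaged or strongly quasi-nonexpansive mappings. See Suzuki [6], Maingé [7], Cegielski et al. [8], and, for a related scheme with variable $W$-mapping weights, the recent preprint [9]. Kangtunyakarn and Suantai [10] gave sufficient conditions for a different nested construction from finitely many strict pseudocontractions.

The work closest to our method is that of Bartz et al. [11] and Giselsson and Moursi [12]. They extended the composition rule of Ogura and Yamada [13] to conic mappings, which permits relaxed forward-backward steps with $\lambda<4\xi$. Huang et al. [14] proved that the rule of [13] is tight by examining complex multipliers near $1$, and our counterexamples develop that idea. For operator-valued relaxation we use a change of metric, as in Combettes and Vũ [15] and Simões et al. [16].

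The purpose of this paper is to find what should replace (1.6). For $\theta>0$ and $u\in[0,\infty]$, put
$$\varphi_\theta(u)=\begin{cases}\dfrac{\theta+u-2\theta u}{1-\theta u}=\theta+\dfrac{(\theta-1)^2u}{1-\theta u},&\theta u<1,\\[2mm]\infty,&\theta u\ge1.\end{cases} \tag{1.8}$$
To the parameters of (1.5) we attach the number
$$\theta=(1-\alpha)\Bigl(\frac{\alpha}{1-k_1}+\frac{1-\alpha}{1-k_2}\Bigr) \tag{1.9}$$
and the continued fraction
$$u_{n,n+1}=0,\qquad u_{n,j}=\mu_j\varphi_\theta(u_{n,j+1}),\qquad\Theta_j=\lim_{n\to\infty}u_{n,j},\qquad\Theta=\Theta_1. \tag{1.10}$$
The limits exist in $(0,\infty]$ because $\varphi_\theta$ is nondecreasing. Let $\vartheta_i=\varphi_{1/2}(\lambda_i/(2\xi_i))$, which equals $2\xi_i/(4\xi_i-\lambda_i)$ for $\lambda_i<4\xi_i$ and is infinite otherwise. Finally, set
$$\Lambda=\sum_{i=1}^N\rho_i\vartheta_i,\qquad\chi_n=\|I-\beta_nB\|\bigl(\gamma_n\Theta+(1-\gamma_n)\Lambda\bigr). \tag{1.11}$$

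Suppose that $B$ is scalar, $A$ is as in Theorem T, $\dim H\ge2$, and the basic control conditions (C1) and (C2) below hold. We prove that (1.5) converges strongly if $(\chi_n-1)_+=o(\sqrt{\alpha_n})$, and that it can be unbounded if $\liminf\chi_n>1$. For constant $\beta_n$ and $\gamma_n$, the exact condition is therefore $\chi_n\le1$. This allows all of the infinitely many $R_n$ to be expansive. The convergence theorem also covers nonscalar $B$, under an angle condition and bounded variation of $\{\beta_n\}$. In that case (1.7) has to be modified.

## 2. Preliminaries

The following known facts will be needed.

**Lemma 2.1** (see [17]). *If $T:H\to H$ is $\theta$-conic, then $I-\theta^{-1}(I-T)$ is nonexpansive. Consequently $F(T)$ is closed and convex, and $x_n\rightharpoonup x$ together with $x_n-Tx_n\to0$ implies $x\in F(T)$.*

**Lemma 2.2** (see [4, 17]). *Let $\lambda>0$.*

1. *A mapping of $H$ into $H$ is $1/2$-conic if and only if it equals $J_{M,\lambda}$ for a maximal monotone $M$.*
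2. *$C$ is $\xi$-cocoercive if and only if $I-\lambda C$ is $\lambda/(2\xi)$-conic.*
3. *$\mathrm{VI}(H,C,M)=F(J_{M,\lambda}(I-\lambda C))$.*

**Lemma 2.3** (see [18]). *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$ for large $n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 2.4** (see [17]). *If $G:H\to H$ is Lipschitz and strongly monotone and $\Omega$ is nonempty, closed and convex, then exactly one $w\in\Omega$ satisfies $\langle Gw,y-w\rangle\ge0$ for all $y\in\Omega$.*

**Lemma 2.5** (Kantorovich; see [19]). *If $P$ is self-adjoint and its spectrum has minimum $p_0>0$ and maximum $p_1$, then*
$$\inf_{\|v\|=1}\frac{\langle Pv,v\rangle}{\|Pv\|}=\frac{2\sqrt{p_0p_1}}{p_0+p_1}.$$

## 3. Main Results

**Lemma 3.1.** *The mapping $R_n$ in (1.4) is $\theta$-conic, with $\theta$ given by (1.9), and $F(R_n)=F(S_n)\cap F(T_n)$. Conversely, every $\theta$-conic mapping has the form (1.4) for suitable $S_n,T_n$ with the same fixed points.*

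*Proof.* Put $c_1=\alpha(1-\alpha)$, $c_2=(1-\alpha)^2$ and $\theta_l=1/(1-k_l)$. Then $I-R_n=c_1(I-S_n)+c_2(I-T_n)$ and $\theta=c_1\theta_1+c_2\theta_2$. Let $a_1,a_2$ be the increments of $I-S_n$ and $I-T_n$ from $y$ to $x$. By the Cauchy–Schwarz inequality,
$$2\langle c_1a_1+c_2a_2,x-y\rangle\ge\frac{c_1}{\theta_1}\|a_1\|^2+\frac{c_2}{\theta_2}\|a_2\|^2\ge\frac1\theta\|c_1a_1+c_2a_2\|^2.$$
So $R_n$ is $\theta$-conic. For $x\in F(R_n)$ and $y\in\Omega$, the first inequality gives $a_1=a_2=0$, which proves the assertion on fixed points. For the converse, take $I-S_n=(\theta_1/\theta)(I-R_n)$ and $I-T_n=(\theta_2/\theta)(I-R_n)$. ∎

Part (1) of the next lemma is the composition rule of [11, 12]. The fourth-order estimate in part (3) is what allows us to reach the boundary $\chi_n=1$.

**Lemma 3.2.** *Let $\theta,u>0$, $\theta u<1$ and $\varphi=\varphi_\theta(u)$. Suppose that $z,h,a\in H$ satisfy*
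$$s_1:=2\langle h,z\rangle-\|h\|^2/u\ge0,\qquad s_2:=2\langle a,z-h\rangle-\|a\|^2/\theta\ge0.$$
*Put $e=a+h$ and $E=2\langle e,z\rangle-\|e\|^2/\varphi$. Then, with $K$ depending only on $\theta$ and $u$:*

1. *$E\ge0$. In particular, if $R$ is $\theta$-conic and $U$ is $u$-conic, then $RU$ is $\varphi$-conic.*
2. *$\|a\|^2+\|h\|^2\le K\|e\|\|z\|$.*
3. *If $\theta\ne1$ and $u\ne1$, then $\|e\|^4\le KE\|z\|^2$.*

*Proof.* Let $c=1/\theta+1/u-2$, which is positive since $\theta u<1$. Put $\tau=(1/\theta-1)/c$ and $r=h-\tau e$. A direct computation gives $1/\varphi=1/\theta-c\tau^2=1-\tau+\tau/u$. Substituting $a=e-h$ and completing the square, we obtain
$$\|a\|^2/\theta+2\langle a,h\rangle+\|h\|^2/u=\|e\|^2/\varphi+c\|r\|^2. \tag{3.1}$$
Hence
$$E=s_1+s_2+c\|r\|^2\ge0. \tag{3.2}$$
For the assertion about $RU$, take $z=x-y$, $h=(I-U)x-(I-U)y$ and $a=(I-R)Ux-(I-R)Uy$.

By (3.2), $\|e\|^2/\varphi+c\|r\|^2\le2\|e\|\|z\|$. This gives (2), and also $\|e\|\le2\varphi\|z\|$. Consequently $E\le4\varphi\|z\|^2$.

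Finally, inserting $h=\tau e+r$ into $s_1$ yields
$$s_1=\tau E+\tau(1-\tau)\|e\|^2+2\langle r,z-\tau e/u\rangle-\|r\|^2/u.$$
Here $0\le s_1\le E$ and $\|r\|^2\le E/c$. Therefore $|\tau(1-\tau)|\,\|e\|^2\le K\sqrt E\,\|z\|$. Since $\tau(1-\tau)=(1/\theta-1)(1/u-1)/c^2$, part (3) follows. ∎

**Lemma 3.3.** *Let $\theta>0$ and $\mu_j\in(0,1)$. The numbers (1.10) have the following properties.*

1. *If $\theta\le1$, then $\Theta_j\le\mu_j$ for all $j$, with equality when $\theta=1$.*
2. *If $\Theta<\infty$, then $\Theta_{j+1}<\min\{1,1/\theta\}$ and $\Theta_j=\mu_j\varphi_\theta(\Theta_{j+1})$ for all $j\ge1$.*
3. *Let $\mu_j\equiv\mu$ and $L=2\theta-1$. If $\mu L^2>1$, then $u_{n,1}=\infty$ for large $n$. If $\mu L^2\le1$, then*
$$\Theta=\frac{1+\mu L-\sqrt{(1-\mu)(1-\mu L^2)}}{2\theta}\le\sqrt\mu. \tag{3.3}$$

*Proof.* (1) For $\theta\le1$ and $u<1$ we have $1-\varphi_\theta(u)=(1-\theta)(1-u)/(1-\theta u)\ge0$. The claim follows by downward induction in (1.10).

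(2) For $\theta\le1$, use (1) and continuity. Let $\theta>1$. Finiteness of $u_{n,1}$ forces $u_{n,j}<1/\theta$ for $j\ge2$, so every $\Theta_j$ is finite. Since $\varphi_\theta(u)\to\infty$ as $u\uparrow1/\theta$, finiteness of $\Theta_j$ forces $\Theta_{j+1}<1/\theta$. We may now pass to the limit in (1.10).

(3) The number $u_{n,1}$ is the $n$th iterate of $0$ under the nondecreasing function $\mu\varphi_\theta$. The fixed points of this function in $[0,1/\theta)$ are the roots in that interval of
$$\theta u^2-(1+\mu L)u+\mu\theta=0.$$
The discriminant is $(1-\mu)(1-\mu L^2)$.

If $\mu L^2\le1$, then $|\mu L|<1$. The roots are positive with product $\mu$, and the smaller one is at most $(1+\mu L)/(2\theta)<1/\theta$. The iterates converge to it, which gives (3.3).

If $\mu L^2>1$, then $\theta>1$ and there is no root. The iterates cannot stay in $[0,1/\theta)$, since their limit would be a root or the pole $1/\theta$. Hence they become infinite. ∎

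**Lemma 3.4.** *Let $R_1,R_2,\dots$ be $\theta$-conic mappings with a common fixed point $p$, and let $\Theta<\infty$.*

1. *Every $W_n$ is $\Theta$-conic and fixes $p$.*
2. *If $x_n\rightharpoonup x$ and $x_n-W_nx_n\to0$ along a subsequence, then $x\in\bigcap_jF(R_j)$.*
3. *If $\theta\ne1$, there is $K$ such that, for all $n$ and $x$, the vector $g=x-W_nx$ satisfies*
$$\|g\|^4\le K\bigl(2\langle g,x-p\rangle-\|g\|^2/\Theta\bigr)\|x-p\|^2.$$

*Proof.* Every $U_{n,j}$ fixes $p$, and $I-U_{n,j}=\mu_j(I-R_jU_{n,j+1})$. The identity is $\Theta_{n+1}$-conic. By Lemmas 3.2(1) and 3.3(2) and downward induction, $U_{n,j}$ is $\Theta_j$-conic. This proves (1).

For $n\ge j$ and any $x$, Lemma 3.2 therefore applies with $u=\Theta_{j+1}$ and
$$z=x-p,\quad h=x-U_{n,j+1}x,\quad a=(I-R_j)U_{n,j+1}x,\quad e=(x-U_{n,j}x)/\mu_j.$$
Its constant does not depend on $n$. Taking $j=1$ and recalling that $\Theta_2<1$, we obtain (3).

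For (2), we work along the subsequence. By Lemma 3.2(2), the relation $x_n-U_{n,j}x_n\to0$ implies
$$x_n-U_{n,j+1}x_n\to0,\qquad(I-R_j)U_{n,j+1}x_n\to0.$$
By induction these relations hold for every $j$. Lemma 2.1 gives $x\in F(R_j)$. ∎

**Theorem 3.5.** *Let $\{x_n\}$ and $\{y_n\}$ be generated by (1.5) from $x_1\in H$ under the standing assumptions. Suppose that*

- (C1) *$\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\epsilon_n/\alpha_n\to0$;*
- (C2) *$0<\inf\gamma_n\le\sup\gamma_n<1$, $\sup\beta_n<1$, and either $B$ is scalar or $\sum|\beta_{n+1}-\beta_n|<\infty$;*
- (C3) *$\Theta,\Lambda<\infty$ and $(\chi_n-1)_+=o(\sqrt{\alpha_n})$.*

*Put $P=I$ if $B$ is scalar, and $P=(I-\beta B)^{-1}$ with $\beta=\lim\beta_n$ otherwise. Suppose further that*

- (C4) *$\sigma:=\inf_{\|v\|=1}\bigl(\langle Av,Pv\rangle-\gamma\delta\|Pv\|\bigr)>0$.*

*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to the unique $w\in\Omega$ such that*
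$$\langle P(A-\gamma f)w,y-w\rangle\ge0,\quad\forall y\in\Omega. \tag{3.4}$$

*Proof.* Write $\Phi=A-\gamma f$ and $V_i=J_{M_i,\lambda_i}(I-\lambda_iC_i)$. By Lemmas 2.2 and 3.2, $V_i$ is $\vartheta_i$-conic. So $\Omega$ is closed and convex by Lemma 2.1. Condition (C4) gives
$$\langle P\Phi x-P\Phi y,x-y\rangle\ge\sigma\|x-y\|^2, \tag{3.5}$$
and Lemma 2.4 provides the unique solution $w$ of (3.4). Put $z_n=x_n-w$. Below, $K$ denotes positive constants independent of $n$.

We begin by estimating the residuals. Set $\vartheta_0=\Theta$, $\omega_{n,0}=\gamma_n$, $\omega_{n,i}=(1-\gamma_n)\rho_i$, and
$$g_{n,0}=x_n-W_nx_n,\qquad g_{n,i}=x_n-V_ix_n,\qquad r_n=\max_{0\le l\le N}\|g_{n,l}\|.$$
The weights $\omega_{n,l}$ sum to $1$ and are bounded away from $0$. Also put
$$g_n=x_n-y_n=\sum_l\omega_{n,l}g_{n,l},\qquad\bar\vartheta_n=\sum_l\omega_{n,l}\vartheta_l,\qquad D_n=I-\beta_nB.$$
The numbers $E_{n,l}=2\langle g_{n,l},z_n\rangle-\|g_{n,l}\|^2/\vartheta_l$ are nonnegative, so $\|g_n\|\le r_n\le K\|z_n\|$. Let
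$$m_n=\min\{\|D_n\|,1/\bar\vartheta_n\},\qquad\Delta_n=2\langle g_n,z_n\rangle-m_n\|g_n\|^2.$$
Expanding the squares shows that
$$\Delta_n=\sum_l\omega_{n,l}E_{n,l}+\sum_l\omega_{n,l}\vartheta_l\Bigl\|\frac{g_{n,l}}{\vartheta_l}-\frac{g_n}{\bar\vartheta_n}\Bigr\|^2+\Bigl(\frac1{\bar\vartheta_n}-m_n\Bigr)\|g_n\|^2. \tag{3.6}$$
All terms are nonnegative, and $\Delta_n\le K\|z_n\|^2$. We claim that
$$r_n^4\le K\Delta_n\|z_n\|^2. \tag{3.7}$$
The middle sum in (3.6) gives $r_n\le K(\|g_n\|+\sqrt{\Delta_n})$, and also $r_n\le K(\|g_{n,l}\|+\sqrt{\Delta_n})$ for each $l$. It is therefore enough to bound the fourth power of one of these norms.

- If $\theta\ne1$, Lemma 3.4(3) gives $\|g_{n,0}\|^4\le KE_{n,0}\|z_n\|^2$.
- If $\lambda_i\ne2\xi_i$ for some $i$, Lemma 3.2(3), applied to the two factors of $V_i$, gives $\|g_{n,i}\|^4\le KE_{n,i}\|z_n\|^2$.
- In the remaining case, $\bar\vartheta_n=1-\gamma_n(1-\mu_1)$ stays below a constant less than $1$, while $m_n\le1$. The last term of (3.6) then gives $\|g_n\|^2\le K\Delta_n$.

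Since $E_{n,l}\le K\Delta_n$, (3.7) follows in each case.

Moreover, $\|D_n\|-m_n=(\chi_n-1)_+/\bar\vartheta_n$. By (3.7) and Young's inequality,
$$\begin{aligned}
2\langle g_n,z_n\rangle-\langle D_ng_n,g_n\rangle&\ge\Delta_n-K(\chi_n-1)_+\sqrt{\Delta_n}\,\|z_n\|\\
&\ge\tfrac12\Delta_n-K(\chi_n-1)_+^2\|z_n\|^2.
\end{aligned}\tag{3.8}$$

Next, we derive a recursive inequality. Let $d=1-\sup\beta_n>0$. Put $P_n=I$ if $B$ is scalar and $P_n=D_n^{-1}$ otherwise. In both cases
$$I\le P_n\le d^{-1}I,\qquad\|P_n-P\|\to0,\qquad\sum_n\|P_{n+1}-P_n\|<\infty, \tag{3.9}$$
and $P_nD_n=\tau_nI$ with $\tau_n\in[d,1]$. The scheme (1.5) can be written as
$$x_{n+1}=x_n-D_ng_n-\alpha_nv_n,\qquad v_n=\Phi x_n-Ag_n+\frac{\epsilon_n}{\alpha_n}y_n, \tag{3.10}$$
where $\|v_n\|\le K(1+\|z_n\|)$. With $a_n=\langle P_nz_n,z_n\rangle$ we have
$$\begin{aligned}
\langle P_nz_{n+1},z_{n+1}\rangle={}&a_n-\tau_n\bigl(2\langle g_n,z_n\rangle-\langle D_ng_n,g_n\rangle\bigr)\\
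&-2\alpha_n\langle P_nv_n,z_n-D_ng_n\rangle+\alpha_n^2\langle P_nv_n,v_n\rangle.
\end{aligned}$$
By (3.8) and (3.10), this is at most
$$a_n-\tfrac d2\Delta_n-2\alpha_n\langle P\Phi x_n,z_n\rangle+K\alpha_nr_n(1+\|z_n\|)+\alpha_n\eta_n(1+\|z_n\|^2),$$
where
$$\eta_n=K\Bigl(\alpha_n+\frac{\epsilon_n}{\alpha_n}+\|P_n-P\|+\frac{(\chi_n-1)_+^2}{\alpha_n}\Bigr)\longrightarrow0.$$
Using (3.5) and $\|z_n\|^2\ge da_n$, we obtain
$$\langle P_nz_{n+1},z_{n+1}\rangle\le(1-\sigma d\alpha_n)a_n+\alpha_nb_n, \tag{3.11}$$
with
$$b_n=-\sigma\|z_n\|^2-2\langle P\Phi w,z_n\rangle+Kr_n(1+\|z_n\|)+\eta_n(1+\|z_n\|^2)-\frac{d\Delta_n}{2\alpha_n}.$$

We now show that $\limsup b_n\le0$. Suppose instead that $b_n\ge b>0$ along a subsequence, and restrict $n$ to it. The definition of $b_n$ gives $\Delta_n\le K\alpha_n(1+\|z_n\|^2)$. By (3.7),
$$r_n\le K\alpha_n^{1/4}(1+\|z_n\|).$$
Therefore
$$b\le-\sigma\|z_n\|^2-2\langle P\Phi w,z_n\rangle+o(1)(1+\|z_n\|^2). \tag{3.12}$$
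Thus the subsequence $\{z_n\}$ is bounded, and $r_n\to0$. Passing to a further subsequence, let $x_n\rightharpoonup\bar x$. Lemmas 2.1, 2.2, 3.1 and 3.4(2) give $\bar x\in\Omega$. Then (3.12) and (3.4) yield $b\le-2\langle P\Phi w,\bar x-w\rangle\le0$, a contradiction.

Finally, $a_{n+1}\le(1+\|P_{n+1}-P_n\|)\langle P_nz_{n+1},z_{n+1}\rangle$. By (3.11), the numbers $a_n'=a_n/\prod_{j<n}(1+\|P_{j+1}-P_j\|)$ satisfy
$$a'_{n+1}\le(1-\sigma d\alpha_n)a'_n+\alpha_n(b_n)_+.$$
Lemma 2.3 gives $a_n'\to0$. The products are bounded by (3.9), so $x_n\to w$. Since $\|x_n-y_n\|\le K\|z_n\|$, we also have $y_n\to w$. ∎

For the converse results, we identify a Euclidean plane with $\mathbb C$ and regard complex numbers as linear mappings. The number $1-\zeta$ is $\theta$-conic exactly when $2\operatorname{Re}\zeta\ge|\zeta|^2/\theta$. For real $v,r$ and a small parameter $t>0$, we write
$$[v,r]=\mathrm i\,vt+rt^2/2.$$

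**Lemma 3.6.** *For $1\le j\le m$, let $\theta_j>0$ and $\mu_j\in(0,1]$. Put $u_{m+1}=0$ and $u_j=\mu_j\varphi_{\theta_j}(u_{j+1})$, and assume that $u_{j+1}<1$ whenever $\theta_j=1$. Let $r>v^2/u_1$, where $1/\infty=0$. Then for all small $t>0$ there are $\theta_j$-conic complex numbers $R_j=1+O(t)$ for which $W_m=1-[v,r]$.*

*Proof.* Suppose that $U:=U_{m,j+1}=1-[v',r']$ and that
$$r''>(v'')^2/\theta_j+2v'v''. \tag{3.13}$$
Put $\zeta=[v'',r'']/U$ and $R_j=1-\zeta$. Then
$$|U|^2\bigl(2\operatorname{Re}\zeta-|\zeta|^2/\theta_j\bigr)=\bigl(r''-2v'v''-(v'')^2/\theta_j\bigr)t^2+O(t^4).$$
So $R_j$ is $\theta_j$-conic for small $t$, and
$$U_{m,j}=1-\mu_j[v'+v'',r'+r'']. \tag{3.14}$$

We prove by downward induction that $U_{m,j}=1-[v,r]$ can be achieved whenever $r>v^2/u_j$. For $j=m$, take $v'=r'=0$, $v''=v/\mu_m$ and $r''=r/\mu_m$.

For $j<m$, the number $e=v/\mu_j$ has a splitting $e=v'+v''$ with
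$$(v'')^2/\theta_j+2v'v''+(v')^2/u_{j+1}\le e^2/\varphi_{\theta_j}(u_{j+1}).$$
If $\theta_ju_{j+1}<1$, this follows from (3.1) with $v'=\tau e$. Otherwise $\theta_j\ne1$, and we take $v'=e/(1-\theta_j)$ and $v''=-\theta_jv'$. The left side is then $(v')^2(1/u_{j+1}-\theta_j)\le0$.

Since $r/\mu_j>e^2/\varphi_{\theta_j}(u_{j+1})$, we can write $r/\mu_j=r'+r''$ with $r'>(v')^2/u_{j+1}$ and (3.13). The induction hypothesis and (3.14) finish the proof. ∎

**Theorem 3.7.** *Fix $H$, $B$, $k_1$, $k_2$, the $\xi_i$ and the numerical parameters in (1.2), (1.4) and (1.5), subject to the standing assumptions, (C1) and (C2).*

1. *Let $\dim H\ge2$ and $\liminf\chi_n>1$. If $\Theta$ and $\Lambda$ are both finite, assume also that the minimum of the spectrum of $B$ is not a simple isolated eigenvalue; this holds for scalar $B$. Then there are data satisfying the standing assumptions and (C4), with $f=0$ and $A$ scalar, for which (1.5) has an unbounded orbit.*
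2. *Fix also $A$ and $\delta$, and suppose that a unit vector $v$ satisfies $\langle Av,Pv\rangle\le\gamma\delta\|Pv\|$. Then the remaining data can be chosen, subject to the standing assumptions, so that no orbit of (1.5) converges strongly.*

*Proof.* We keep the notation of the proof of Theorem 3.5.

(1) For a plane $Y\subset H$, let $D_n^Y$ be the compression of $D_n$ to $Y$. We first choose $Y$, numbers $c_l\in(0,\vartheta_l)$ and $\eta>0$ such that
$$\bar c_nD_n^Y\ge(1+\eta)I\quad\text{for large }n,\qquad\text{where }\bar c_n=\sum_l\omega_{n,l}c_l. \tag{3.15}$$
If some $\vartheta_l$ is infinite, take any $Y$ and make that $c_l$ large. Otherwise, the spectral assumption provides, for each $\eta>0$, a plane with $D_n^Y\ge(\|D_n\|-\eta)I$ for all $n$. We then take $c_l=(1-\eta)\vartheta_l$ with $\eta$ small.

Choose $m$ with $u_{m,1}>c_0$. Lemma 3.6 gives $\theta$-conic mappings $R_1,\dots,R_m$ of $Y$ with $I-W_m=c_0[1,1]$. Put $R_j=I$ for $j>m$, so that $W_n=W_m$ for $n\ge m$. For each $i$, apply the same lemma with two levels, both weights equal to $1$, and constants $1/2$ and $\lambda_i/(2\xi_i)$. This gives two factors whose product $V_i$ satisfies $I-V_i=c_i[1,1]$.

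Extend all these mappings by the identity on $Y^\perp$. By Lemmas 2.2 and 3.1, they come from admissible $S_n,T_n,C_i,M_i$, and $0\in\Omega$.

Take $f=0$ and $A=aI$, where $a\in(0,1]$ is chosen so that $a\alpha_n+\epsilon_n\ne1$ for all $n$. Condition (C4) holds with a small $\delta$. At step $n$, the $Y$-component of $x_n$ is multiplied by
$$L_n=I-D_n^YG_n-(a\alpha_n+\epsilon_n)(I-G_n),$$
where $G_n=\gamma_n(I-W_n)+(1-\gamma_n)\sum_i\rho_i(I-V_i)$ on $Y$. We have $\sup_n\|G_n\|=O(t)$ and $\inf_n|1-a\alpha_n-\epsilon_n|>0$. Fix $t$ so small that every $L_n$ is invertible.

For $n\ge m$ we have $G_n=\bar c_n[1,1]$. If $d_1,d_2$ are the eigenvalues of $\bar c_nD_n^Y$, then (3.15) gives, for large $n$,
$$\det(I-D_n^YG_n)=1-\frac{t^2}2(d_1+d_2)+d_1d_2\Bigl(t^2+\frac{t^4}4\Bigr)\ge1+\eta t^2.$$
Hence $\liminf\det L_n>1$, and $|\det(L_n\cdots L_1)|\to\infty$. At least one vector of a basis of $Y$ therefore has an unbounded orbit.

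(2) Let $\Omega=\{sv:s\ge0\}$. Take $S_n=T_n=I$ and $C_i=0$, let every $M_i$ be the normal cone mapping of $\Omega$, and put
$$f(x)=(\delta\langle x,v\rangle+1)\frac{Pv}{\|Pv\|}.$$
Then $g_n=(1-\gamma_n)(x_n-\langle x_n,v\rangle_+v)$, so $\langle g_n,v\rangle\le0$.

Suppose that $x_n\to w$. By (3.10), $g_n\to0$ and $v_n\to\Phi w$. Thus $w=sv$ for some $s\ge0$, and
$$-\langle P_nv_n,v\rangle\longrightarrow s\bigl(\gamma\delta\|Pv\|-\langle Av,Pv\rangle\bigr)+\gamma\|Pv\|>0.$$
On the other hand, (3.10) gives
$$\langle P_{n+1}x_{n+1},v\rangle-\langle P_nx_n,v\rangle\ge-\alpha_n\langle P_nv_n,v\rangle-\|P_{n+1}-P_n\|\|x_{n+1}\|.$$
Summation yields $\langle P_nx_n,v\rangle\to\infty$, a contradiction. ∎

**Example 3.8.** In (C3), $o(\sqrt{\alpha_n})$ cannot be replaced by $O(\sqrt{\alpha_n})$. Let $H$ be the complex space $\ell^2$, regarded as a real space. Take $B=I$, $k_1=k_2=\alpha$, $N=1$, $\lambda_1=3\xi_1$, $\mu_j=\gamma_n=1/2$, $\epsilon_n=0$, and
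$$\alpha_n=(n+1)^{-1/2},\qquad\beta_n=(1-\sqrt{\alpha_n})/5.$$
Then $\theta=1$, $\Theta=1/2$, $\Lambda=2$ and $\chi_n=1+\sqrt{\alpha_n}/4$.

On one coordinate, for small $s>0$, use
$$R_1=e^{-\mathrm is/2},\qquad R_j=1\ \ (j\ge2),\qquad J_{M_1,\lambda_1}=\frac{1+e^{\mathrm is}}2,\qquad I-\lambda_1C_1=\frac{3e^{-\mathrm is}-1}2.$$
These choices are admissible by Lemmas 2.2 and 3.1. On this coordinate $x_n-y_n=gx_n$, where
$$g=\tfrac14(1-e^{-\mathrm is/2})+\tfrac14(1-\cos s)+\tfrac{\mathrm i}2\sin s.$$
Thus $\operatorname{Re}g=\frac5{32}s^2+O(s^4)$ and $|g|^2=\frac{25}{64}s^2+O(s^4)$. It follows that
$$|1-(1-\beta_n)g|^2=1+\tfrac15(1-\beta_n)\sqrt{\alpha_n}\,|g|^2+O(s^4).$$
With $f=0$ and $A=aI$, step $n$ multiplies the coordinate by $L_n=1-(1-\beta_n)g-a\alpha_n(1-g)$. For small $s$ and $a$, there are absolute constants $c,K>0$ with
$$\log|L_n|\ge c\sqrt{\alpha_n}\,s^2-Ks^4-Ka\alpha_n.$$
On the $m$th coordinate choose $s^2=\eta m^{-1/4}$. There
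$$\log|L_m\cdots L_1|\ge(c\eta/2-K\eta^2-2Ka)\sqrt m.$$
The coefficient is positive if we choose first $\eta$ and then $a$ small. By the uniform boundedness principle some orbit is unbounded, although (C1), (C2) and, with a small $\delta$, (C4) hold.

**Remark 3.9.** We compare the results with Theorem T and record their limits.

1. Under the hypotheses of Theorem T, we have $P=I$, $\sigma\ge\bar\delta-\gamma\delta$, $\theta\le1$, $\Theta\le\mu_1$ and $\Lambda\le1$. Hence $\chi_n\le1$, and Theorem T is a special case of Theorem 3.5.
2. For nonscalar $B$, conclusion (1.7) is false in general. In $\mathbb R^2$, take $\Omega=\mathbb R(1,1)$, $A=I$, $\gamma=1$, $f\equiv(0,1)$, $B=\operatorname{diag}(1/2,1)$ and $\beta_n=1/2$. The limit given by (3.4) is $(3/5,3/5)$, while the solution of (1.7) is $(1/2,1/2)$.
3. We do not claim that (C3) is necessary for arbitrary varying parameters. Theorem 3.7 also leaves open the case of a simple isolated lowest eigenvalue of $B$ with $\Theta,\Lambda<\infty$, and the case in which $\sigma=0$ is not attained.

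## 4. Applications

In the first two theorems, $\dim H\ge2$ and $B$ is scalar. The constants $k_1,k_2,\xi_i$ and the numerical parameters of the scheme are fixed. We say that (1.5) *converges for all data* if $\{x_n\}$ converges strongly to the solution of (1.7) for every $x_1$ and all $S_n,T_n,C_i,M_i,A,f$ satisfying the standing assumptions and $\inf_{\|v\|=1}\langle Av,v\rangle>\gamma\delta$.

**Theorem 4.1.** *Assume (C1), and let $B=bI$, $\beta_n\equiv\beta$ and $\gamma_n\equiv\omega$. Then (1.5) converges for all data if and only if*
$$(1-\beta b)\bigl(\omega\Theta+(1-\omega)\Lambda\bigr)\le1. \tag{4.1}$$

*Proof.* Condition (C2) holds, and the left side of (4.1) is $\chi_n$. Apply Theorems 3.5 and 3.7(1). ∎

**Theorem 4.2.** *Assume (C1) and (C2), and let $\lambda_i\le2\xi_i$ and $\mu_j\equiv\mu$. Then (1.5) converges for all data if and only if $\mu(2\theta-1)^2\le1$. For $k_1=k_2=k$, this condition reads*
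$$\alpha\ge k-(1-k)\frac{1-\sqrt\mu}{2\sqrt\mu}. \tag{4.2}$$
*The condition remains sufficient for arbitrary weights $\mu_j\in(0,\mu]$.*

*Proof.* The number $\Theta$ is nondecreasing in the weights. Under the stated condition, Lemma 3.3(3) gives $\Theta\le\sqrt\mu$. Since $\Lambda\le1$, we get $\chi_n\le1$, and Theorem 3.5 applies. If the condition fails and $\mu_j\equiv\mu$, then $\Theta=\infty$, and Theorem 3.7(1) applies. Formula (4.2) follows from $\theta=(1-\alpha)/(1-k)$. ∎

For example, when $k=1/2$, Theorem T requires $\alpha\ge1/2$. The exact range is $\alpha\ge1/4$ for $\mu=1/4$, and it is all of $(0,1)$ for $\mu=1/9$.

The next result is the sharp extension, for constant weights, of the lemma of Shimoji and Takahashi to strict pseudocontractions in Hilbert spaces.

**Theorem 4.3.** *Let $\dim H\ge2$, $k\in[0,1)$, $L=(1+k)/(1-k)$ and $\mu_j\equiv\mu\in(0,1)$. Consider the mappings $W_n$ generated directly by $k$-strict pseudocontractions $R_j:H\to H$ with a common fixed point.*

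1. *The pointwise limit $W=\lim W_n$ exists for every such family if and only if $\mu L<1$.*
2. *If $\mu L^2\le1$, then $W$ is nonexpansive and $F(W)=\bigcap_jF(R_j)$.*
3. *If $\mu L^2>1$, there is a linear family with $R_1\ne I$ and $W_n=I$ for all large $n$. For this family, $F(W)\ne\bigcap_jF(R_j)$.*

*Proof.* Here $\theta=1/(1-k)$ and $L=2\theta-1$.

(1) By Lemma 2.1, each $R_j$ is $L$-Lipschitz. For a common fixed point $p$, (1.2) gives
$$\|W_{n+1}x-W_nx\|\le(\mu L)^n\mu(1+L)\|x-p\|.$$
Equality holds for the $k$-strict pseudocontractions $R_j=-LI$. This proves both implications.

(2) In this case $\mu L\le\sqrt\mu<1$, so $W$ exists. By Lemmas 3.3(3) and 3.4(1), $W$ is $\sqrt\mu$-conic, hence nonexpansive, and it fixes every common fixed point. The reverse inclusion is Lemma 3.4(2) for a constant sequence.

(3) By Lemma 3.3(3), $u_{m,2}=u_{m-1,1}=\infty$ for some $m$. Lemma 3.6 gives $R_2,\dots,R_m$ on a plane with $U_{m,2}=1-[1,1]$. Since $\theta>1$, inequality (3.13) holds with $v'=1$ and $v''=r''=-1$. The resulting $R_1$ differs from $I$, and (3.14) gives $W_m=I$. Extend these mappings by the identity on the orthogonal complement, and put $R_j=I$ for $j>m$. ∎

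**Theorem 4.4.** *Under the standing assumptions and (C1)–(C3), let $A=I$, let $B$ be nonscalar, and let $\beta=\lim\beta_n$. Let $b_0$ and $b_1$ be the minimum and maximum of the spectrum of $B$, and put $\kappa=(1-\beta b_0)/(1-\beta b_1)$. If*
$$\gamma\delta<\frac{2\sqrt\kappa}{1+\kappa}, \tag{4.3}$$
*then (1.5) converges strongly to the solution of (3.4). If the reverse strict inequality holds, or if equality holds and $\dim H<\infty$, then there are data for which no orbit converges strongly.*

*Proof.* By Lemma 2.5, the right side of (4.3) equals $\inf_{\|v\|=1}\langle v,Pv\rangle/\|Pv\|$. This infimum is attained when $\dim H<\infty$. Since $\|Pv\|\ge1$ for unit vectors $v$, (4.3) implies (C4), and Theorem 3.5 applies. In the other two cases, some unit vector satisfies the hypothesis of Theorem 3.7(2). ∎
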